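# COSTLESS EFFICIENCY GAINS UNDER SHAPE RESTRICTIONS IN THE GAUSSIAN PARTIALLY LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=\mathbf x\cdot\beta+f(\mathbf z)+\varepsilon$, where $\varepsilon$ is standard normal and $f$ belongs to a convex cone $\mathcal F$ of $C^2$ functions. Call an estimator of one coefficient *harmless* if its asymptotic mean squared error nowhere exceeds the efficiency bound $V_0$ for regular estimators. We ask how well a harmless estimator can do on a face $\mathcal G$ of $\mathcal F$ chosen in advance, such as the face of the concave functions given by constant returns to scale. Let $V_G<V_0$ be the bound when $\mathcal G$ is assumed, and write the larger of the two tangent cone bounds as $V_G+(V_0-V_G)/\kappa$. We show that a harmless estimator can always reach that bound, and that the best risk on $\mathcal G$ is
$$V_G+(V_0-V_G)\,\bar\Phi\big(\sqrt\kappa+\sqrt{\log\kappa}+o(1)\big),\qquad \kappa\to\infty,$$
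uniformly over cones, faces and designs, where $\bar\Phi$ is the normal tail. Hence there are designs in which concavity alone delivers almost all of the gain from homogeneity, and both tangent cone bounds are beaten by an arbitrarily large factor. The upper bounds hold in any dimension when the law of the regressors is known, and for an unknown smooth law when $\mathbf z$ has at most three components.

*Key words and phrases.* Efficiency bounds, non-regular estimators, tangent cones, constrained risk.

## 1. Introduction

The purpose of this paper is to measure how much a shape restriction can improve on the efficient regular estimator when no loss is tolerated anywhere in the model.

Tripathi (1997, 2000) compares two restrictions on the unknown function in a partially linear regression. Homogeneity can lower the efficiency bound a great deal. Concavity leaves it unchanged, because regular estimators are governed by the linear span of the tangent cone. Projecting on the cone itself can give a smaller variance, which regular estimators cannot reach. Section 4 of the 1997 paper ends by asking whether a non-regular estimator can reach it.

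That question needs a side condition, since Hodges' device produces a small variance at any chosen point by sacrificing its neighbours. We require the asymptotic mean squared error to stay below the regular bound $V_0$, uniformly on bounded subsets of the model. Among such *harmless* estimators, we seek the smallest risk $V^*$ on the face $\mathcal G$ of the cone generated by a given function $f^*$.

There are two tangent cone bounds, $V_+$ and $V_-$, one for each direction in which the coefficient can move. Both lie between $V_0$ and the bound $V_G$ for an econometrician who assumes $f\in\mathcal G$. Suppose $V_G<V_0$, and put
$$\kappa=\frac{V_0-V_G}{\max(V_+,V_-)-V_G},\qquad \rho=\frac{V^*-V_G}{V_0-V_G}.\tag{1.1}$$
Thus $\rho$ is the share of the gain from assuming $\mathcal G$ that a harmless estimator must give up. If the larger cone bound were the true limit, we would have $\rho=1/\kappa$. For Gaussian errors and a known law of the regressors, we prove that $\rho\le1/\kappa$ always, and that
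$$\bar\Phi^{-1}(\rho)=\sqrt\kappa+\sqrt{\log\kappa}+O\big(1/\sqrt{\log\kappa}\big)\qquad(\kappa\to\infty)\tag{1.2}$$
with an absolute constant. So the tangent cone does govern the attainable risk, but through the exponent. Already $\kappa\ge10$ gives $\rho<0.0027$. In the other direction, $\rho$ is bounded away from zero when $\kappa$ is bounded.

Section 2 defines the bounds, and Section 3 solves a normal problem to which estimation reduces. Section 4 gives the main results, including conditions under which the law of the regressors may be estimated. Section 5 applies them to concavity and constant returns.

Several earlier results bear on the problem. The local asymptotic minimax theorem for convex tangent cones (van der Vaart 1998, Theorem 25.21) shows that the worst-case risk cannot fall below $V_0$. Rieder (2014) obtains cone bounds for one-sided inference, using estimators that may be badly biased in one direction. Those estimators are our ingredients. Pairs of oppositely biased linear estimators also underlie the adaptation theory of Cai and Low (2004, 2005) and the one-sided intervals of Armstrong and Kolesár (2018). For point estimation, that theory permits the worst-case risk to grow by a constant factor, whereas we permit no increase.

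Chen and Santos (2018) relate local inadmissibility to the tangent cone, without determining the largest improvement. In finite dimensions, Rueda and Salvador (1995) show that the restricted normal m.l.e. does no harm under one or two inequalities. Shinozaki and Chang (1999) show that it can do harm under more. Freyberger and Kappenberg (2026) minimize boundary risk under a no-harm condition, among projection estimators and for finitely many inequalities. We optimize over all estimators and allow infinite-dimensional cones.

The problem of doing well on a submodel under a cap on the risk goes back to Hodges and Lehmann (1952) and Bickel (1983, 1984). Armstrong, Kline and Sun (2024) give a recent econometric treatment. When the bias of the restricted estimator is unrestricted, every gain must be paid for. Our lower bound uses a two-point argument in the manner of Brown and Low (1996), and second-order expansions related to (1.2) are known for a single sparse normal mean (Johnstone 1994). The main new step is an estimator that matches this one-dimensional lower bound, to the order in (1.2), on every cone and without exceeding $V_0$.

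We treat i.i.d. data, squared error, one coefficient and one face at a time. The estimator is built for a specified face, but the true function need not lie on it. Proofs are collected in the appendices.

## 2. The Partially Linear Model

The following example is the one to keep in mind.

**Example 2.1.** Output is a concave function $f$ of inputs $\mathbf z$, plus a linear index of plant characteristics $\mathbf x$, plus noise. The investigator is sure of concavity and only suspects constant returns. She wants to profit from constant returns if they hold, and to lose nothing if they fail. □

We observe $n$ independent copies of $(\mathbf x,y,\mathbf z)$, where
$$y=\mathbf x\cdot\beta+f(\mathbf z)+\varepsilon,\qquad \beta\in\mathbb R^p,\quad f\in\mathcal F .$$
The parameter of interest is the first coordinate $\beta_1$.

**Assumption 2.1.**

(i) $Z\subset\mathbb R^q$ is compact and convex with nonempty interior, and $\mathcal F\subset C^2(Z)$ is a convex cone.

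(ii) $\mathbf z$ has a density $g$ on $Z$ that is bounded and bounded away from zero.

(iii) $\mathbf x$ is bounded, and $\Sigma=\mathbb E\operatorname{Var}(\mathbf x\mid\mathbf z)$ is nonsingular.

(iv) $\varepsilon\sim N(0,1)$ is independent of $(\mathbf x,\mathbf z)$. □

This assumption is in force throughout. We call the law of $(\mathbf x,\mathbf z)$ the design.

**Notation 2.1.** $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We write $v^+=\max(v,0)$, $\log^+v=(\log v)^+$ and $\operatorname{clip}(v;l,u)=\max\{l,\min(v,u)\}$. Let $\mathbf m(\mathbf z)=\mathbb E(\mathbf x\mid\mathbf z)$. The space $\mathbb H=\{\mathbf x\cdot\mathbf b+\delta(\mathbf z):\mathbf b\in\mathbb R^p,\ \delta\in L^2(Z)\}$ carries the inner product $\langle h,h'\rangle=\mathbb E\,hh'$. Closures are taken in $\mathbb H$. □

**Definition 2.1 (Tangent Cone and Face).** Fix $f^*\in\mathcal F$. A function $\delta\in C^2(Z)$ is *feasible* if $f^*+t\delta\in\mathcal F$ for all small $t>0$. The tangent cone $\mathcal T$ is the closure of the set of feasible functions. The linear space $\mathcal L$ consists of those $\delta$ for which both $\delta$ and $-\delta$ are feasible. The face generated by $f^*$ is $\mathcal G=\mathcal F\cap\mathcal L$. □

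Note that $f^*\in\mathcal G$ and $\mathcal F\subset\mathcal T\subset\overline{\operatorname{lin}}\,\mathcal F$. If $\mathcal F$ is the concave cone and $f^*$ is affine, then $\mathcal G$ is the set of affine functions.

**Definition 2.2 (The Four Bounds).** Let $\mathcal N$ be the span of $x_2,\dots,x_p$, and set
$$C_0=\mathcal N+\overline{\operatorname{lin}}\,\mathcal F,\qquad C_+=\mathcal N-\mathcal T,\qquad C_-=\mathcal N+\mathcal T,\qquad C_G=\mathcal N+\overline{\mathcal L}.$$
For $j\in\{0,+,-,G\}$, let $r_j$ be the element of smallest norm in $x_1-C_j$, and define
$$V_j=\|r_j\|^{-2},\qquad w_j=V_jr_j,\qquad \Delta_j=V_j-V_G.\qquad\square$$

Here $V_0$ is the efficiency bound for regular estimators. When $p=1$, $V_+$ is Tripathi's tangent cone bound, and $V_-$ is the same bound after a change in the sign of $x$. He closes the cone in the $C^2$ norm, which gives the same distances.

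**Lemma 2.1.** *We have $V_G\le V_\pm\le V_0<\infty$. Moreover, for each $j$:*

*(i) $\langle w_j,\mathbf x\cdot\mathbf b\rangle=b_1$ for all $\mathbf b$, and $\langle w_j,\delta\rangle=0$ for $\delta\in\mathcal L$;*

*(ii) $\langle w_-,\delta\rangle\le\langle w_0,\delta\rangle=0\le\langle w_+,\delta\rangle$ for $\delta\in\mathcal T$;*

*(iii) $\|w_j\|^2=\langle w_0,w_j\rangle=V_j$ and $\langle w_G,w_j\rangle=V_G$;*

*(iv) if $\Delta_0>0$, then $\max(\Delta_+,\Delta_-)>0$.*

*Proof.* See Appendix A. □

**Assumption 2.2.** $V_G<V_0$. □

We maintain this assumption too, since otherwise the four bounds coincide. By Lemma 2.1, $1\le\kappa<\infty$.

**Definition 2.3 (Harmless Estimator).** For a sequence of estimators $\hat\beta_n$ of $\beta_1$ and a set $\mathcal S\subset\mathcal F$, let
$$R(\hat\beta;\mathcal S)=\sup_{M<\infty}\ \limsup_{n\to\infty}\ \sup_{|\beta|\le M,\ f\in\mathcal S,\ \|f\|_{C^2}\le M}\mathbb E_{\beta,f}\min\{M,\ n(\hat\beta_n-\beta_1)^2\}.$$
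The sequence is *harmless* if $R(\hat\beta;\mathcal F)\le V_0$. We let $V^*$ be the infimum of $R(\hat\beta;\mathcal G)$ over harmless sequences, which may depend on the design, and we define $\rho$ by (1.1). □

**Remark 2.1.** The truncation at $M$ is the usual way of measuring risk by limit distributions. By the minimax theorem cited above, the harmless estimators are exactly the asymptotically minimax ones. If the cap had to hold over all of $\operatorname{lin}\mathcal F$, admissibility in the one-dimensional normal shift would exclude any gain (Hájek 1972). The gains below are therefore due to the inequalities that define $\mathcal F$. □

## 3. Prelude to the Main Result

By Lemma 2.1, weighting the observations by $w_0$ gives an unbiased estimator of $\beta_1$. The weights $w_+$ and $w_-$ give more precise estimators, biased upward and downward respectively. Both biases vanish on $\mathcal G$. We give two rules for combining such estimators. The first is elementary, and is close to the two-inequality result of Rueda and Salvador (1995).

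**Lemma 3.1.** *Let $(Y_0,Y_+,Y_-)$ be jointly normal, with $\mathbb EY_-\le\mathbb EY_0=t\le\mathbb EY_+$ and $\operatorname{Var}Y_j=\operatorname{Cov}(Y_0,Y_j)=V_j$. As an estimator of $t$,*
$$Y_0-(Y_0-Y_+)^++(Y_--Y_0)^+\tag{3.1}$$
*has mean squared error at most $V_0$. If the three means are equal, its mean squared error is at most $(V_++V_-)/2$.*

*Proof.* See Appendix B. □

The second rule estimates the correction $t$ needed by the estimator that assumes $\mathcal G$. We have a noisy unbiased measurement $S$ of $t$, with standard deviation $\sigma$. We also have precise measurements $U_+$ and $U_-$ of an upper and a lower bound for $t$. Reporting zero does no harm when $|t|\le\sigma$, and $U_\pm$ can often establish this although $S$ cannot. When they fail to establish it, clipping $S$ at $U_\pm$ saves enough risk to pay for the occasions on which zero is reported wrongly.

**Definition 3.1 (Threshold Rule).** Given $k>0$, $\sigma>0$, $\sigma_\pm\ge0$ and $\eta\in(0,1]$, put
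$$a=\sqrt{2\log^+(k/12)},\qquad\lambda_\pm=\sigma+a\sigma_\pm .$$
Define $D(S,U_+,U_-)=\omega K$, where
$$K=\operatorname{clip}\big(S;\ \min(U_-,-\lambda_-),\ \max(U_+,\lambda_+)\big),$$
$$\omega=\operatorname{clip}\Big(1+\frac{k}{\eta\sigma}\max(U_+-\lambda_+,\ -U_--\lambda_-);\ 0,\ 1\Big).\qquad\square$$

The weight $\omega$ is a continuous version of the indicator that $U_+>\lambda_+$ or $U_-<-\lambda_-$.

**Lemma 3.2.** *Let $k^2\ge8$ and $\sigma_\pm\le\sigma/k$. Suppose that $S\sim N(t,\sigma^2)$ is independent of $(U_+,U_-)$, and that $U_\pm\sim N(u_\pm,\sigma_\pm^2)$.*

*(i) If $u_-\le t\le u_+$, then $\mathbb E(D-t)^2\le\sigma^2$.*

*(ii) If $u_-=t=u_+=0$, then $\mathbb ED^2\le2\sigma^2\,\bar\Phi(k+a-\eta)$.*

*Proof.* See Appendix B. □

## 4. Efficiency Bounds for Harmless Estimators

We begin with the limit on what can be gained. It holds even when the design is known, and it uses the risk only in $n^{-1/2}$-neighbourhoods of $f^*$.

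**Theorem 4.1 (Lower Bound).** *Let $\gamma=\{\max(1,\log\kappa)\}^{-1/2}$. Under Assumptions 2.1 and 2.2, every harmless estimator satisfies*
$$R(\hat\beta;\mathcal G)\ \ge\ V_G+0.4\,\gamma^2\,(V_0-V_G)\,\bar\Phi\big(\sqrt\kappa+\sqrt{\log\kappa}+\gamma\big).$$

*Proof.* See Appendix C. □

For the upper bound we need preliminary estimates. Write $\theta=\mathbf x\cdot\beta+f$, and identify $\mathbb H$ with $\mathbb R^p\times L^2(Z)$. Under this identification the cones $C_j$ do not depend on the design.

**Condition 4.1 (First Stage).** There are an estimator $\hat\theta\in\mathbb H$ and a symmetric bilinear form $\hat B$ on $\mathbb H$, the latter computed from the regressors alone, with the following property. Put $e_n=\sup_{\|h\|\le1}|\hat B(h,h)-\|h\|^2|$. Along every sequence of parameters bounded in $\mathbb R^p\times C^2(Z)$,
$$e_n=o_p(1),\qquad\|\hat\theta-\theta\|_\infty=o_p(1),\qquad e_n\|\hat\theta-\theta\|_\infty=o_p(n^{-1/2}).\qquad\square$$

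**Remark 4.1.** (i) If the design is known, the condition holds for every $q$. Take $\hat B=\langle\cdot,\cdot\rangle$, so that $e_n=0$. The estimator $\bar\beta=\Sigma^{-1}n^{-1}\sum_i\{\mathbf x_i-\mathbf m(\mathbf z_i)\}y_i$ is unbiased for $\beta$, with variance $O(1/n)$. Now average $y_i-\mathbf x_i\cdot\bar\beta$ over the cells of a partition of $Z$ whose mesh shrinks slowly enough. This estimates $f$ consistently in the supremum norm, uniformly on $C^2$ balls.

(ii) If the design is unknown, the condition holds when $q\le3$ and $g$ and $\mathbf m$ are in $C^2(Z)$. Boundary-corrected kernel estimators of $g$, $g\mathbf m$ and $g\,\mathbb E(y\mid\mathbf z)$ have the standard uniform rate $\varrho_n=(\log n/n)^{2/(4+q)}$ (cf. Stone 1982). The first two, with the sample second moments of $\mathbf x$, give a form $\hat B$ with $e_n=O_p(\varrho_n)$. The residual regression of Robinson (1988) then gives $\|\hat\theta-\theta\|_\infty=O_p(\varrho_n)$. Finally, $\varrho_n^2=o(n^{-1/2})$ for $q\le3$. □

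Our construction uses sample splitting as in Schick (1986). Compute $\hat\theta$ and $\hat B$ from one half of the sample. Obtain $\hat w_j$ and $\hat V_j$ from Definition 2.2, with $\hat B$ as the inner product. On the other half $I$, form
$$\hat B(\hat w_j,\hat\theta)+\frac1{|I|}\sum_{i\in I}\hat w_j(\mathbf x_i,\mathbf z_i)\{y_i-\hat\theta(\mathbf x_i,\mathbf z_i)\}.\tag{4.1}$$
Exchange the halves, and let $Y_j$ be the average of the two results, weighted by $|I|/n$. Quantities that are undefined on an event of vanishing probability are set to zero there.

Let $\tilde\beta_n$ be the rule (3.1) applied to $Y_0,Y_+,Y_-$. To apply the threshold rule when $\kappa>1$, put
$$k=\sqrt{\kappa-1},\qquad\sigma^2=\Delta_0,\qquad c_\pm=\frac{\Delta_0}{\Delta_0-\Delta_\pm},\qquad\sigma_\pm^2=c_\pm\Delta_\pm.\tag{4.2}$$
Estimate these constants with the $\hat V_j$ from either half, and let $\hat D$ be the rule with estimated constants. Set
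$$S=\sqrt n\,(Y_0-Y_G),\qquad U_\pm=S+\hat c_\pm\sqrt n\,(Y_\pm-Y_0),\qquad\check\beta_n=Y_G+n^{-1/2}\hat D(S,U_+,U_-).$$
Lemma 3.2 needs $\kappa\ge9$, so we let the data choose between the two rules:
$$\hat\beta_n^\eta=(1-\hat\chi)\tilde\beta_n+\hat\chi\check\beta_n,\qquad\hat\chi=\operatorname{clip}(\hat\kappa-9;0,1).$$

**Theorem 4.2 (Attainment).** *Let Assumptions 2.1 and 2.2 and Condition 4.1 hold.*

*(i) $\tilde\beta_n$ is harmless, and $R(\tilde\beta;\mathcal G)\le(V_++V_-)/2$.*

*(ii) For each $\eta\in(0,1]$, $\hat\beta_n^\eta$ is harmless. If $\kappa\ge10$, then*
$$R(\hat\beta^\eta;\mathcal G)\le V_G+2(V_0-V_G)\,\bar\Phi\Big(\sqrt{\kappa-1}+\sqrt{\log^+\tfrac{\kappa-1}{144}}-\eta\Big).$$

*Proof.* See Appendix D. □

Together, the two theorems give our main result.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, $0<\rho\le1/\kappa$. If $\kappa=1$, then $\rho\ge0.009$. If $\kappa\ge10$, then $\rho\le2\bar\Phi(\sqrt{\kappa-1})$ and*
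$$\Big|\bar\Phi^{-1}(\rho)-\sqrt\kappa-\sqrt{\log\kappa}\Big|\le\frac{C}{\sqrt{\log\kappa}},$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix D. □

**Remark 4.2.** Along any sequence of cones, faces and designs, $\rho\to0$ if and only if $\kappa\to\infty$. In that case $\log\rho=-\kappa/2-(1+o(1))\sqrt{\kappa\log\kappa}$. The theorem determines the normal quantile of $\rho$ up to a vanishing error. It does not determine $\rho$ up to a constant factor. □

## 5. Efficiency Gains Under Constant Returns

In this section $\mathcal F$ is the cone of all concave functions in $C^2(Z)$, where $Z\subset(0,\infty)^q$ and $q\ge2$. We take $f^*\in\mathcal F$ to be homogeneous of degree one, with a Hessian of rank $q-1$ everywhere on $Z$. A Cobb–Douglas function with positive exponents summing to one is an example.

**Lemma 5.1.** *In this setting $\overline{\operatorname{lin}}\,\mathcal F=L^2(Z)$. The space $\mathcal L$ consists of the $C^2$ functions that are homogeneous of degree one up to an additive constant. The cone $\mathcal T$ is the closure of the set of $C^2$ functions that are concave along rays from the origin.*

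*Proof.* See Appendix E. □

Thus $V_0$ is the bound with no shape restriction, and $V_G$ is Tripathi's bound under homogeneity, with an intercept in the regression. Neither the face nor our estimators depend on which such $f^*$ is chosen.

The gain from homogeneity is greatest when $x$ is nearly a function of $\mathbf z$. The next result says when concavity suffices to recover it.

**Theorem 5.1.** *Let $p=1$ and $x=m(\mathbf z)+\tau\nu$, where $\tau>0$ and $\nu$ is bounded and independent of $\mathbf z$, with mean zero and variance one. Put*
$$d_G=\operatorname{dist}(m,\mathcal L),\qquad d_\pm=\operatorname{dist}(\mp m,\mathcal T),\qquad d=\min(d_+,d_-),$$
*and suppose that $d_G>0$. Then $d<d_G$, and*
$$V_0=\frac1{\tau^2},\qquad V_j=\frac1{\tau^2+d_j^2}\quad(j=+,-,G),\qquad\kappa=\frac{d_G^2}{d_G^2-d^2}\Big(1+\frac{d^2}{\tau^2}\Big).$$

*(i) If $m\in\mathcal T$ or $-m\in\mathcal T$, then $V^*\ge0.009\,\tau^{-2}$.*

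*(ii) Otherwise, as $\tau\to0$ with $m$ and the law of $\mathbf z$ fixed,*
$$\tau^2\log(V^*-V_G)\to-\frac{d^2d_G^2}{2(d_G^2-d^2)}<0.$$

*Proof.* See Appendix E. □

So if $\mathbb E(x\mid\mathbf z)$ is neither concave nor convex along rays, the regular bound diverges while $V^*$ approaches the homogeneity bound exponentially fast.

In the examples below, $x$ is as in Theorem 5.1 and $\mathbf z=(r,rs)$, with $(r,s)$ uniform on $[1,2]^2$. Let $m_1=\sqrt2\cos4\pi r$, and let $m_2$ be $(14-9r)(s-\tfrac32)$ scaled to have norm one. Appendix E shows that for $m=m_1+Am_2$,
$$d_G^2=1+A^2,\qquad d_-^2=1,\qquad\tfrac12\le d_+^2\le1.\tag{5.1}$$
All of the designs below are smooth and have $q=2$, so the econometrician need not know them.

**Example 5.1 (Homogeneity Almost for Free).** Take $m=m_1$ and $\tau^2=1/8$. Then $V_0=8$, $V_G=8/9$ and $\kappa\ge10$, so $V^*<0.91$. There is an estimator whose risk is at most 8 for concave $f$ and below 0.91 under constant returns. Assuming constant returns outright would give about 0.89. □

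**Example 5.2 (Both Cone Bounds Are Beaten).** Take $m=m_1+m_2/\tau$ and let $\tau\to0$. Then $\kappa-1\ge1/(2\tau^2)$, so eventually $V^*-V_G\le\tau^{-2}e^{-1/(4\tau^2)}$. Hence
$$V_0=\tau^{-2},\qquad(1+\tau^2)^{-1}\le V_\pm\le2,\qquad V^*\sim V_G\sim\tau^2.$$
Harmless estimators improve on both cone bounds by an unbounded factor. □

**Example 5.3 (A Cone Bound Is Out of Reach).** Take $m=-r^2$. Then $m\in\mathcal T$, while $d_+>0$ (Appendix E). As $\tau\to0$, $V_+$ stays bounded but $V^*\ge0.009\,\tau^{-2}$. Every harmless estimator misses $V_+$ by an unbounded factor. □

## 6. Conclusion

A restriction that is useless to regular estimators can be worth almost as much as an equality restriction to harmless ones. In the Gaussian partially linear model, the size of the gain is governed by the number $\kappa$, which is computed from Tripathi's projections. When the design is known or can be estimated well enough, the average of the two cone bounds can always be reached, and for large $\kappa$ the excess over $V_G$ can be made exponentially smaller. The exact value of $V^*$ for moderate $\kappa$ remains open, as does the corresponding problem with heteroskedastic errors.

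## Appendix A. Projections

*Proof of Lemma 2.1.* We have $\|\mathbf x\cdot\mathbf b+\delta\|^2=\mathbf b'\Sigma\mathbf b+\|\mathbf m\cdot\mathbf b+\delta\|^2$. So the norm of $\mathbb H$ is equivalent to the product norm on $\mathbb R^p\times L^2(Z)$. Each $C_j$ is therefore a closed convex cone that does not contain $x_1$. The ordering of the bounds follows from $C_G\subset C_\pm\subset C_0$.

The projection theorem for cones gives $\langle r_j,x_1-r_j\rangle=0$ and $\langle r_j,c\rangle\le0$ for $c\in C_j$. The first relation says that $\langle w_j,x_1\rangle=1$. The second, applied to both $c$ and $-c$ where possible, gives the rest of (i) and all of (ii).

For (iii), $\|w_j\|^2=V_j$ by definition. Next, $w_j-V_jx_1$ lies in $C_0$, which is orthogonal to $w_0$. Likewise $w_G-V_Gx_1$ lies in $C_G$, which is orthogonal to $w_j$.

By (iii), $\|w_\pm-w_G\|^2=\Delta_\pm$. If both vanish, (ii) shows that $w_G$ is orthogonal to $\mathcal T$, and hence to $C_0$. Then $r_G=r_0$ and $\Delta_0=0$. This proves (iv). □

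**Remark A.1.** The proof applies to any equivalent inner product, and in particular to $\hat B$ when $e_n<1$. In that case $\|\hat r_j\|^2\le\frac{1+e_n}{1-e_n}\|r_j\|^2$, because $\hat r_j$ minimizes $\hat B(h,h)$ over $x_1-C_j$. Convexity of that set gives $\|\hat r_j-r_j\|^2\le\|\hat r_j\|^2-\|r_j\|^2$. Hence $\|\hat w_j-w_j\|\to0$ and $\hat V_j\to V_j$ as $e_n\to0$. □

## Appendix B. Proofs of Results in Section 3

*Proof of Lemma 3.1.* Let $A=Y_0-Y_+$ and $B=Y_--Y_0$. Both have nonpositive means. Their variances are $v_A=V_0-V_+$ and $v_B=V_0-V_-$, and their covariances with $Y_0$ are $v_A$ and $-v_B$. Stein's identity gives
$$\mathbb E(Y_0-t)A^+=v_A\Pr(A>0),\qquad\mathbb E(Y_0-t)B^+=-v_B\Pr(B>0).$$
It also gives $\mathbb E(A^+)^2=\mathbb EA\cdot\mathbb EA^++v_A\Pr(A>0)\le v_A\Pr(A>0)$, and similarly for $B$. Expanding the square and dropping the term $-2A^+B^+$, we obtain
$$\mathbb E(Y_0-t-A^++B^+)^2\le V_0-v_A\Pr(A>0)-v_B\Pr(B>0).$$
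When the means are equal, the right side is $V_0-v_A/2-v_B/2=(V_++V_-)/2$. □

We need three facts about a standard normal variable $N$. For $v>0$,
$$v\bar\Phi(v)\le\tfrac15,\qquad v^2\bar\Phi(v)\le\tfrac14.\tag{B.1}$$
Indeed, convexity gives $2v\bar\Phi(v)\le\int_0^{2v}\bar\Phi\le\phi(0)<0.4$, and $v^2\bar\Phi(v)\le v\phi(v)\le\phi(1)<0.25$. Also, since $\bar\Phi(v)\ge v\phi(v)/(1+v^2)$ for $v>0$,
$$\mathbb E(N^2\mid N>v)=1+\frac{v\phi(v)}{\bar\Phi(v)}\le\begin{cases}1,&v\le0,\\ 2+v^2,&v>0.\end{cases}\tag{B.2}$$

*Proof of Lemma 3.2.* Rescale so that $\sigma=k$. Then $\sigma_\pm\le1$ and $\lambda_\pm=k+a\sigma_\pm$.

For (ii), the clipping interval contains zero, so $|D|\le|S|\,1\{\omega>0\}$. The event $\omega>0$ is independent of $S$, and it requires $U_+>\lambda_+-\eta$ or $-U_->\lambda_--\eta$. Each of these has probability at most $\bar\Phi(k+a-\eta)$, because $\sigma_\pm\le1$.

For (i), we may assume by symmetry that $t\ge0$. By convexity,
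$$(D-t)^2\le(1-\omega)t^2+\omega(K-t)^2.\tag{B.3}$$
If $t\le k$, the clipping interval contains $t$, so $|K-t|\le|S-t|$. Taking expectations in (B.3) given $(U_+,U_-)$ proves the claim in this case. From now on, $t>k$.

*Step 1: Removing $U_-$.* The lower end of the clipping interval is negative, so
$$|K-t|\le|\min\{S,\max(U_+,\lambda_+)\}-t|.$$
Let $H(v)=\mathbb E\{\min(S,v)-t\}^2$. Then
$$H(v)=\begin{cases}\mathbb E\big[\max\{(t-S)^+,\ t-v\}^2\big],&v\le t,\\ k^2/2+\mathbb E\big[\min\{(S-t)^+,\ v-t\}^2\big],&v\ge t.\end{cases}$$
Consequently $H$ is nonincreasing on $(-\infty,t]$, it is at most $k^2$ on $[t,\infty)$, and
$$H(v)\le k^2/2+(v-t)^2\quad\text{for all }v.\tag{B.4}$$
Moreover $H(\lambda_+)\le t^2$. This is clear if $\lambda_+\ge t$. If $k\le\lambda_+<t$, then (B.4) gives $H(\lambda_+)\le k^2/2+(t-k)^2\le t^2$.

Since $\omega=1$ when $U_+>\lambda_+$, (B.3) now yields
$$\mathbb E(D-t)^2-k^2\le\mathbb E\Psi(U_+),\qquad\Psi(v)=\begin{cases}t^2-k^2,&v\le\lambda_+,\\ H(v)-k^2,&v>\lambda_+.\end{cases}$$
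If $\sigma_+=0$, then $U_+\ge t>\lambda_+$ and $\Psi(U_+)\le0$. So assume $\sigma_+>0$.

*Step 2: Reduction to $u_+=t$.* By the properties of $H$, there is a $v_0$ such that $\Psi\ge0$ to the left of $v_0$ and $\Psi\le0$ to its right. The likelihood ratio $\Lambda$ of $N(u_+,\sigma_+^2)$ to $N(t,\sigma_+^2)$ is nondecreasing, so $\Psi\Lambda\le\Lambda(v_0)\Psi$ everywhere. It therefore suffices to prove $\mathbb E\Psi(U_+)\le0$ when $u_+=t$.

*Step 3: The case $u_+=t$.* Write $t=k+\sigma_+s$ with $s>0$, and $U_+=t+\sigma_+N$. Then $U_+>\lambda_+$ if and only if $N>a-s$. Also $t^2-k^2\le s(2k+s)$. By (B.4), it suffices to show that
$$s(2k+s)\frac{\Phi(a-s)}{\Phi(s-a)}+\mathbb E(N^2\mid N>a-s)\le\frac{k^2}2.\tag{B.5}$$

Suppose first that $k\le12$, so that $a=0$. The ratio in (B.5) is at most $2\bar\Phi(s)$. By (B.1) and (B.2), the left side is at most $0.8k+1.5$. This is below $k^2/2$ when $k^2\ge8$.

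Now suppose that $k>12$. Then $a\le e^{a^2/2}=k/12$ and $1/\phi(a)=\sqrt{2\pi}\,k/12<0.209k$. The second term in (B.5) is at most $2+a^2\le3(k/12)^2<0.021k^2$. For the first term there are two cases.

- If $s\le2a$, then $\Phi(s-a)\ge\int_{-a}^{s-a}\phi\ge s\phi(a)$. The first term is at most $(2k+2a)/\phi(a)<0.453k^2$.
- If $s>2a$, put $v=s-a$, so that $s<2v$. The first term is at most $8(kv+v^2)\bar\Phi(v)\le1.6k+2<0.453k^2$.

In both cases the sum is less than $k^2/2$. □

## Appendix C. Proof of the Lower Bound

*Proof of Theorem 4.1.* Let $\hat\beta_n$ be harmless, and put $R=R(\hat\beta;\mathcal G)$. Fix any $\beta^*$, and let $\theta^*=\mathbf x\cdot\beta^*+f^*$.

*Step 1: The limit experiment.* Under $\theta^*$, let $\zeta_n=\sqrt n(\hat\beta_n-\beta_1^*)$ and $W_n(h)=n^{-1/2}\sum_ih(\mathbf x_i,\mathbf z_i)\varepsilon_i$. Harmlessness makes $\zeta_n$ tight. Pass to a subsequence along which $\zeta_n$ converges in law jointly with the values of $W_n$ on an orthonormal basis of $\mathbb H$. Since $\operatorname{Var}W_n(h)=\|h\|^2$, we then have $(\zeta_n,W_n(h))\Rightarrow(\zeta,W(h))$ for every $h\in\mathbb H$. Here $W$ is a centred linear Gaussian process with covariance $\langle\cdot,\cdot\rangle$. Call the underlying probability $Q_0$.

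The log likelihood ratio of $\theta^*+h/\sqrt n$ to $\theta^*$ is $W_n(h)-\|h\|^2/2+o_p(1)$. By Le Cam's third lemma, the law of $\zeta_n$ under this alternative converges to the law of $\zeta$ under
$$dQ_h=\exp\{W(h)-\|h\|^2/2\}\,dQ_0.$$
Let $h=\mathbf x\cdot\mathbf b+\delta$ with $\delta$ feasible. For large $n$ the function $f^*+\delta/\sqrt n$ lies in $\mathcal F$, and it lies in $\mathcal G$ if $\delta\in\mathcal L$. Also $b_1=\langle w_0,h\rangle$. So $\mathbb E_h\min\{M,(\zeta-\langle w_0,h\rangle)^2\}$ is at most $V_0$, and is at most $R$ if $\delta\in\mathcal L$. These bounds extend to the closures, because $h\mapsto Q_h$ is continuous in total variation. Letting $M\to\infty$ gives
$$\mathbb E_h(\zeta-\langle w_0,h\rangle)^2\le\begin{cases}V_0,&\delta\in\mathcal T,\\ R,&\delta\in\overline{\mathcal L}.\end{cases}\tag{C.1}$$

*Step 2: A half-plane.* Let $\Delta=\max(\Delta_+,\Delta_-)=\Delta_0/\kappa$. Suppose that $\Delta=\Delta_+$, and put
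$$h_1=w_G/\sqrt{V_G},\qquad h_2=(w_+-w_G)/\sqrt\Delta.$$
By Lemma 2.1 these vectors are orthonormal, and $\langle w_0,\alpha h_1+\mu h_2\rangle=\alpha\sqrt{V_G}+\mu\sqrt\Delta$. The function component of $h_1$ lies in $\overline{\mathcal L}$, and that of $h_2$ lies in $\mathcal T$. So (C.1) applies to $\alpha h_1+\mu h_2$ for all $\alpha\in\mathbb R$ and $\mu\ge0$, with the bound $R$ when $\mu=0$.

If instead $\Delta=\Delta_-$, use $-\zeta$, $h_1=-w_G/\sqrt{V_G}$ and $h_2=(w_G-w_-)/\sqrt\Delta$. The rest of the argument is unchanged.

*Step 3: Removing $\alpha$.* Let $X_i=W(h_i)$. Give $\alpha$ the $N(0,A)$ distribution, and denote the resulting mixture by $\bar Q_\mu$. Under $\bar Q_\mu$ we have $X_2\sim N(\mu,1)$, and $d\bar Q_\mu/d\bar Q_0=\exp(\mu X_2-\mu^2/2)$. Given $(\zeta,X_1,X_2)$, the variable $\alpha$ is normal with mean $AX_1/(1+A)$ and variance $A/(1+A)$. Put $\zeta_A=\zeta-\sqrt{V_G}\,AX_1/(1+A)$. Averaging (C.1) over $\alpha$ gives
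$$\bar{\mathbb E}_\mu(\zeta_A-\mu\sqrt\Delta)^2\le\Delta_0+\frac{V_G}{1+A},\qquad\bar{\mathbb E}_0\zeta_A^2\le R-V_G+\frac{V_G}{1+A}.$$
In particular $R\ge V_G$.

*Step 4: Two points.* Let $b\ge0$. The event $\{X_2\le\mu+b\}$ has $\bar Q_\mu$-probability $\Phi(b)$, and on it the likelihood ratio is at most $e^{\mu^2/2+\mu b}$. Minkowski's inequality on this event gives
$$\mu\sqrt{\Delta\,\Phi(b)}\le\{\bar{\mathbb E}_\mu(\zeta_A-\mu\sqrt\Delta)^2\}^{1/2}+\{e^{\mu^2/2+\mu b}\,\bar{\mathbb E}_0\zeta_A^2\}^{1/2}.$$
Letting $A\to\infty$, we find that
$$\frac{R-V_G}{\Delta_0}\ge\Big\{\Big(\mu\sqrt{\Phi(b)/\kappa}-1\Big)^+\Big\}^2e^{-\mu^2/2-\mu b}.\tag{C.2}$$
Choose $b=\sqrt{\log\kappa}$ and $\mu=\sqrt\kappa+\gamma$, and let $v=\gamma/\sqrt\kappa\le1$. The usual tail bounds give $\bar\Phi(b)\le e^{-b^2/2}\min\{1/2,\ 1/(b\sqrt{2\pi})\}\le v/2$. Therefore
$$\mu^2\Phi(b)/\kappa\ge(1+v)^2(1-v/2)\ge1+v.$$
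Next, $(\sqrt{1+v}-1)^2\ge v^2/6$ and $e^{-\mu^2/2-\mu b}=\sqrt{2\pi\kappa}\,\phi(\mu+b)$. So the right side of (C.2) is at least
$$\frac{\sqrt{2\pi}}6\,\gamma^2\,\frac{\phi(\mu+b)}{\sqrt\kappa}\ge0.4\,\gamma^2\,\frac{\phi(\mu+b)}{\mu+b}\ge0.4\,\gamma^2\,\bar\Phi(\mu+b).\qquad\square$$

## Appendix D. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* It suffices to bound the truncated risk along an arbitrary sequence of parameters bounded in $\mathbb R^p\times C^2(Z)$. We suppress its index.

*Step 1: Expansion of $Y_j$.* Let $\mathbb P_I$ denote the average over $I$. The statistic (4.1) equals $\hat B(\hat w_j,\theta)+\mathbb P_I(w_j\varepsilon)$ plus the three terms
$$\mathbb P_I\{(\hat w_j-w_j)\varepsilon\},\qquad\mathbb P_I\{\hat w_j(\theta-\hat\theta)\}-\langle\hat w_j,\theta-\hat\theta\rangle,\qquad\langle\hat w_j,\theta-\hat\theta\rangle-\hat B(\hat w_j,\theta-\hat\theta).$$
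Given the other half of the sample, the first two have mean zero. Their variances are at most $\|\hat w_j-w_j\|^2/|I|$ and $\|\hat w_j\|^2\|\hat\theta-\theta\|_\infty^2/|I|$. The third is bounded by $e_n\|\hat w_j\|\,\|\hat\theta-\theta\|_\infty$. By Condition 4.1 and Remark A.1, all three are $o_p(n^{-1/2})$.

Lemma 2.1 applied to $\hat B$ gives $\hat B(\hat w_j,\theta)=\beta_1+\hat B(\hat w_j,f)$. Hence
$$\sqrt n\,(Y_j-\beta_1)=b_j+\xi_j+o_p(1),\tag{D.1}$$
where $\xi_j=n^{-1/2}\sum_iw_j(\mathbf x_i,\mathbf z_i)\varepsilon_i$ and the $b_j$ are functions of the regressors. The $b_j$ may be unbounded, but they satisfy
$$b_-\le b_0=0\le b_+,\qquad\text{and all }b_j=0\text{ if }f\in\mathcal G.$$
On the negligible event that $e_n\ge1$ in either half, we set them to zero.

Given the regressors, $\xi$ is $N(0,\Gamma_n)$, where $\Gamma_n$ converges in probability to the Gram matrix $\Gamma$ of the $w_j$. On an enlarged probability space we may write $\xi=\Gamma_n^{1/2}N$, with $N$ a standard normal vector independent of the regressors. So (D.1) remains true with $\xi$ replaced by $\Gamma^{1/2}N$. We make this replacement.

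*Step 2: Part (i).* The rule (3.1) is Lipschitz, and it is equivariant under changes of location and positive scale. Thus $\sqrt n(\tilde\beta_n-\beta_1)=E_1+o_p(1)$, where $E_1$ is the rule applied to $b+\xi$. Lemma 3.1, applied given the regressors, yields $\mathbb EE_1^2\le V_0$. On $\mathcal G$ it yields $\mathbb EE_1^2\le(V_++V_-)/2$. The truncated loss is bounded and uniformly continuous, so (i) follows.

*Step 3: Part (ii).* If $\kappa<9$, then $\hat\chi=0$ with probability tending to one, and (i) applies. Let $\kappa\ge9$. Put $t=-b_G$ and $u_\pm=t+\hat c_\pm b_\pm$. These are functions of the regressors, and $u_-\le t\le u_+$. By (D.1), $S=S'+o_p(1)$ and $U_\pm=U'_\pm+o_p(1)$, where
$$S'=t+(\xi_0-\xi_G),\qquad U_\pm'=u_\pm+(\xi_0-\xi_G)+c_\pm(\xi_\pm-\xi_0).$$
By Lemma 2.1(iii), $\xi_G$ is independent of all differences of the $\xi_j$, and
$$\operatorname{Var}(\xi_0-\xi_G)=\Delta_0,\qquad\operatorname{Var}(\xi_\pm-\xi_0)=-\operatorname{Cov}(\xi_0-\xi_G,\ \xi_\pm-\xi_0)=\Delta_0-\Delta_\pm.$$
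Hence, given the regressors, $\xi_G$, $S'$ and $(U_+',U_-')$ are independent. The variances of $S'$ and $U'_\pm$ are the $\sigma^2$ and $\sigma_\pm^2$ of (4.2). Since $\sigma_\pm^2/\sigma^2=\Delta_\pm/(\Delta_0-\Delta_\pm)\le1/k^2$, the hypotheses of Lemma 3.2 hold.

Next, Definition 3.1 gives the identity
$$D=K-(1-\omega)\operatorname{clip}(S;-\lambda_-,\lambda_+).$$
The first term is Lipschitz, and the second is a product of bounded Lipschitz functions. So $D$ is Lipschitz jointly in $(S,U_+,U_-)\in\mathbb R^3$ and in $(\lambda_+,\lambda_-,k/\sigma)$ near their true values. Therefore
$$\sqrt n\,(\check\beta_n-\beta_1)=E_2+o_p(1),\qquad E_2=\xi_G+D(S',U_+',U_-')-t.$$
Lemma 3.2 gives $\mathbb EE_2^2\le V_G+\Delta_0=V_0$. On $\mathcal G$ it gives $\mathbb EE_2^2\le V_G+2\Delta_0\bar\Phi(k+a-\eta)$.

Finally, $\hat\chi$ converges in probability to $\chi=\operatorname{clip}(\kappa-9;0,1)$, and $E_1$ and $E_2$ are bounded in $L^2$. So $\sqrt n(\hat\beta_n^\eta-\beta_1)=(1-\chi)E_1+\chi E_2+o_p(1)$. Convexity of the square proves harmlessness. If $\kappa\ge10$, then $\chi=1$, and the bound on $\mathcal G$ follows. □

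*Proof of Theorem 4.3.* Estimators in the definition of $V^*$ may use the design, so Condition 4.1 holds by Remark 4.1(i). Theorem 4.2(i) gives $\rho\le1/\kappa$. Theorem 4.1 gives $\rho>0$, and $\rho\ge0.4\,\bar\Phi(2)>0.009$ when $\kappa=1$. For $\kappa\ge10$, let $\eta\downarrow0$ in Theorem 4.2(ii) to obtain
$$\frac{0.4}{\log\kappa}\,\bar\Phi\Big(\sqrt\kappa+\sqrt{\log\kappa}+\frac1{\sqrt{\log\kappa}}\Big)\le\rho\le2\,\bar\Phi\Big(\sqrt{\kappa-1}+\sqrt{\log^+\tfrac{\kappa-1}{144}}\Big).$$
Both arguments of $\bar\Phi$ are $\sqrt\kappa+\sqrt{\log\kappa}+O(1/\sqrt{\log\kappa})$. Since $\bar\Phi(\lambda+v)\le e^{-\lambda v}\bar\Phi(\lambda)$ for $\lambda,v\ge0$, the two prefactors move the quantile by only $O(\log\log\kappa/\sqrt\kappa)$. □

## Appendix E. Proofs of Results in Section 5

*Proof of Lemma 5.1.* Subtracting a large multiple of $|\mathbf z|^2$ makes any $C^2$ function concave. So $\operatorname{lin}\mathcal F=C^2(Z)$, which is dense in $L^2(Z)$.

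By Euler's relation, $\nabla^2f^*(\mathbf z)\mathbf z=0$. Decompose a vector as $\mathbf v=\alpha\mathbf z/|\mathbf z|+\mathbf v_\perp$, with $\mathbf v_\perp$ orthogonal to $\mathbf z$. The rank condition and compactness give $\mathbf v'\nabla^2f^*\mathbf v\le-c|\mathbf v_\perp|^2$ on $Z$, for some $c>0$.

If $\delta$ is feasible, then $\mathbf z'\nabla^2\delta\,\mathbf z\le0$, so $\delta$ is concave along rays. Conversely, suppose this inequality holds, and put $\delta_\epsilon=\delta-\epsilon|\mathbf z|^2$ with $\epsilon>0$. For some constant $C$,
$$\mathbf v'\nabla^2(f^*+t\delta_\epsilon)\mathbf v\le-c|\mathbf v_\perp|^2+t\big(-2\epsilon\alpha^2+2C|\alpha||\mathbf v_\perp|+C|\mathbf v_\perp|^2\big).$$
The right side is nonpositive for small $t>0$. So $\delta_\epsilon$ is feasible, and letting $\epsilon\downarrow0$ shows that $\delta\in\mathcal T$.

If $\delta\in\mathcal L$, then $\mathbf z'\nabla^2\delta\,\mathbf z=0$. For small $t>0$ the matrix $\nabla^2(f^*+t\delta)$ is negative semidefinite and its quadratic form vanishes at $\mathbf z$. It therefore annihilates $\mathbf z$, and so $\nabla^2\delta\,\mathbf z=0$. Conversely, if $\nabla^2\delta\,\mathbf z=0$, then $|\mathbf v'\nabla^2\delta\,\mathbf v|\le C|\mathbf v_\perp|^2$, and $\pm\delta$ are feasible. Lastly, $\nabla^2\delta\,\mathbf z$ is the gradient of $\mathbf z\cdot\nabla\delta-\delta$. It vanishes exactly when $\delta$ satisfies Euler's relation after a constant is subtracted. □

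*Proof of Theorem 5.1.* The formulas follow from $\|x-\delta\|^2=\tau^2+\|m-\delta\|^2$. The inequality $d<d_G$ is Lemma 2.1(iv). In case (i), $d=0$ and $\kappa=1$, so Theorem 4.3 gives $V^*\ge0.009V_0$. In case (ii), $d>0$ because $\mathcal T$ is closed, and $\tau^2\kappa\to d^2d_G^2/(d_G^2-d^2)$. By Theorem 4.3, $\log\rho\sim-\kappa/2$, while $\log\Delta_0=O(\log(1/\tau))$. □

*Verification of the examples.* The support of $\mathbf z$ is a trapezoid, and its density is $1/z_1$. By Lemma 5.1, members of $\mathcal L$ have the form $c+r\,h(s)$. The function $m_1$ is orthogonal to every function that is affine in $r$ for each $s$, and hence to $\mathcal L$ and to $m_2$. Also $m_2$ is orthogonal to $\mathcal L$, because $\int_1^2(14-9r)r\,dr=0$ and $\int_1^2(s-\frac32)\,ds=0$. This gives $d_G^2=1+A^2$. Since $\pm m_2\in\mathcal T$, we have $d_\pm=\operatorname{dist}(\mp m_1,\mathcal T)$.

Let $J\subset[1,2]$ be an interval with left end $r_0$ and length $\frac12$ or $1$. If $\delta$ is $C^2$ and concave in $r$, two integrations by parts give
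$$\int_J\cos\{4\pi(r-r_0)\}\,\delta\,dr=\int_J\frac{1-\cos\{4\pi(r-r_0)\}}{16\pi^2}\,\frac{\partial^2\delta}{\partial r^2}\,dr\le0.\tag{E.1}$$
Taking $J=[1,2]$ shows that $\langle m_1,\delta\rangle\le0$ on $\mathcal T$, so $d_-=1$. Taking $J=[\frac54,\frac74]$ shows that $u=-m_11_J$ satisfies $\langle u,\delta\rangle\le0$ on $\mathcal T$. Since $\|u\|^2=\frac12$, for $\delta\in\mathcal T$ we have
$$\|u\|\,\|{-m_1}-\delta\|\ge\langle u,-m_1-\delta\rangle\ge\tfrac12.$$
Hence $d_+^2\ge\frac12$. As $0\in\mathcal T$, also $d_+\le1$. This proves (5.1).

For Example 5.3, the identity in (E.1) gives $\langle m_1,r^2\rangle>0$. So $r^2\notin\mathcal T$, and $d_G\ge d_+>0$. □

## References

Armstrong, T. B., P. Kline, and L. Sun (2024): "Adapting to misspecification," arXiv:2305.14265.

Armstrong, T. B., and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica*, 86.

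Bickel, P. J. (1983): "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*. Academic Press.

Bickel, P. J. (1984): "Parametric robustness: small biases can be worthwhile," *Annals of Statistics*, 12.

Brown, L. D., and M. G. Low (1996): "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, 24.

Cai, T. T., and M. G. Low (2004): "An adaptation theory for nonparametric confidence intervals," *Annals of Statistics*, 32.

Cai, T. T., and M. G. Low (2005): "On adaptive estimation of linear functionals," *Annals of Statistics*, 33.

Chen, X., and A. Santos (2018): "Overidentification in regular models," *Econometrica*, 86.

Freyberger, J., and J. Kappenberg (2026): "Minimax choice of projection geometry under linear inequality constraints," arXiv:2609.32725.

Hájek, J. (1972): "Local asymptotic minimax and admissibility in estimation," *Proceedings of the Sixth Berkeley Symposium*, 1.

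Hodges, J. L., and E. L. Lehmann (1952): "The use of previous experience in reaching statistical decisions," *Annals of Mathematical Statistics*, 23.

Johnstone, I. M. (1994): "On minimax estimation of a sparse normal mean vector," *Annals of Statistics*, 22.

Rieder, H. (2014): "One-sided confidence about functionals over tangent cones," arXiv:1412.1701 (manuscript dated 2002).

Robinson, P. M. (1988): "Root-N-consistent semiparametric regression," *Econometrica*, 56.

Rueda, C., and B. Salvador (1995): "Reduction of risk using restricted estimators," *Communications in Statistics: Theory and Methods*, 24.

Schick, A. (1986): "On asymptotically efficient estimation in semiparametric models," *Annals of Statistics*, 14.

Shinozaki, N., and Y.-T. Chang (1999): "A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means," *Statistics & Decisions*, 17.

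Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10.

Tripathi, G. (1997): "Semiparametric efficiency bounds under shape restrictions," manuscript, University of Wisconsin–Madison.

Tripathi, G. (2000): "Local semiparametric efficiency bounds under shape restrictions," *Econometric Theory*, 16, 729–739.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.
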